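\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\vA}{\mathbf{A}}
\newcommand{\vC}{\mathbf{C}}
\newcommand{\vD}{\mathbf{D}}
\newcommand{\vI}{\mathbf{I}}
\newcommand{\vS}{\mathbf{S}}
\newcommand{\vX}{\mathbf{X}}
\newcommand{\vx}{\mathbf{x}}

\begin{document}
\title{\huge\textbf{A Short Proof that Fast-CSMA is Optimal for One-Slot Deadlines in Fully-Connected Networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Fast-CSMA (FCSMA) algorithm of Li and Eryilmaz schedules packets with a one-slot deadline in a fully-connected fading network, with bounded arrivals and i.i.d.\ slots. Its backoff rates are set by a function $f$ of the virtual queue lengths. Their main theorem says that these queues are stable throughout the maximal satisfiable region whenever $g=\log f$ is non-negative, nondecreasing, differentiable and unbounded, and $g(x+a)/g(x)\to1$ for every $a$. The original proof splits the Lyapunov drift according to whether each queue, and the maximum weight, is large or small.

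In this paper, we prove the theorem for the same class of functions without splitting the drift. We add two elementary inequalities that hold in every state. This gives stability in the mean and, for integer-valued queues, positive recurrence. A short supplement gives positive Harris recurrence for real-valued queues when there are at least two links, with no irreducibility assumption.
\end{abstract}

\section{Introduction}
Voice and video packets are useless once their deadlines pass, and only a limited fraction of them may be lost. A wireless scheduler for such traffic has to react to the current arrivals and fading within one deadline, preferably without a central controller.

Centralized policies for this task were developed in works such as \cite{hbk,js}, while distributed Carrier Sense Multiple Access (CSMA) policies were shown to maximize throughput in the absence of deadlines (e.g., \cite{nts,rss,ss}). Li and Eryilmaz \cite{le} connected the two lines for fully-connected networks (see also the journal version \cite{lej}). Their FCSMA algorithm runs one race of exponential timers per slot, and they proved that it is optimal for a wide class of weight functions.

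Proofs in this area compare the policy with MaxWeight scheduling \cite{te}, usually in one of two ways. The first shows that a nearly maximal weight is chosen with high probability once the queues are long \cite{esp,nts}. This is the route of \cite{le}, and its thresholds must be carried through the whole drift calculation. The second bounds the expected loss of weight by a constant, as in the additive approximations of \cite{neely}. For CSMA, such a bound has been obtained from the Gibbs variational principle \cite{rss,ss}. We take the additive viewpoint, and we keep the Lyapunov function of \cite{esp,le}. Neither is new. What we contribute is a shorter argument:

$\bullet$ In Lemma~\ref{lem:gap}, we count the service lost to backoff as one more link, of weight zero. The inequality $ue^{-u}\le1/e$ then bounds the cost of waiting and the cost of choosing a wrong link together.

$\bullet$ In Theorem~\ref{thm:opt}, we recover the optimality result of \cite{le}: stability in the mean, and positive recurrence for integer-valued queues. We extend the weight function by zero to negative arguments. The unused service then drops out of the drift, and one inequality covers short and long queues alike.

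$\bullet$ In Theorem~\ref{thm:harris}, we show that the chain is positive Harris recurrent whenever there are at least two links, even if the queues are real-valued. This checks an irreducibility condition that \cite{le} leaves implicit.

\section{System Model}
\label{sec:model}
We use the model of \cite{le}. There are $N$ links, of which at most one is served per slot. Thus the schedule $\vS[t]$ lies in $\mathcal{S}=\{\mathbf{s}\in\{0,1\}^N:\sum_l s_l\le1\}$. In slot $t$, link $l$ receives $A_l[t]\in[0,A_{\max}]$ packets, with mean $\lambda_l$, and its channel can carry $C_l[t]\ge0$ packets. If served, it delivers
\[
M_l[t]=\min\{C_l[t],A_l[t]\}.
\]
Packets that are not delivered in their slot of arrival are dropped. Link $l$ may drop at most a fraction $\rho_l\in(0,1)$ of its packets, that is,
\begin{equation}
\label{eq:qos}
\liminf_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\bE\big[S_l[t]M_l[t]\big]\ge\lambda_l(1-\rho_l).
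\end{equation}

The drops enter a virtual queue $X_l[t]$, which is offered a service $I_l[t]\in[0,I_{\max}]$ of mean $\rho_l\lambda_l$. With $y^+=\max\{y,0\}$,
\begin{equation}
\label{eq:queue}
\begin{aligned}
X_l[t+1]&=(X_l[t]+D_l[t])^+,\\
D_l[t]&=A_l[t]-S_l[t]M_l[t]-I_l[t].
\end{aligned}
\end{equation}
The positive part accounts for the unused service. Note that $|D_l[t]|\le B:=\max\{A_{\max},I_{\max}\}<\infty$. The initial state $\vX[0]$ is arbitrary and fixed. The triples $(\vA[t],\vC[t],\vI[t])$ are i.i.d.\ over time. Independence across links, which is assumed in \cite{le}, will not be needed.

If $\vS[t]$ is drawn from a law that depends only on $(\vX[t],\vA[t],\vC[t])$, then $\vX[t]$ is a Markov chain. Its recurrence properties pass to $(\vX[t],\vA[t],\vC[t])$, because the last two components are fresh samples from a fixed law. Optimality in \cite{le} means positive recurrence for all arrivals in the region defined in the next section.

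We will use Foster's criterion in the following standard form. Let $V\ge0$ be a finite function whose drift
\[
\Delta V(\vx):=\bE\big[V(\vX[t+1])-V(\vx)\mid\vX[t]=\vx\big]
\]
is at most $-1$ outside a set $F$ and is bounded above on $F$.

(F1) If the state space is countable and $F$ is finite, then the chain is \emph{positive recurrent}: from every state, it almost surely enters a closed class of positive recurrent states \cite[Sec.~III]{te}. For an irreducible chain, this is the usual notion.

(F2) On a general state space, suppose that $V$ is bounded on $F$ and that $F$ is \emph{small}. This means that there are $n\ge1$ and a nonzero measure $\nu$ with $P(\vX[n]\in\cdot\mid\vX[0]=\vx)\ge\nu$ for all $\vx\in F$. Then the chain is positive Harris recurrent \cite[Thm.~11.3.4]{mt}. It is automatically $\nu$-irreducible, since the drift condition makes $F$ reachable from every state.

\section{Optimality of the FCSMA Algorithm}
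We recall the region and the algorithm from \cite{le}, bound the weight that the algorithm loses, and then state the theorems. The slot index is omitted when only one slot is involved.

\subsection{Maximal Satisfiable Region}
\begin{definition}
The arrival process lies in the \emph{maximal satisfiable region} $\Lambda(\rho)$ if there are probability distributions $\alpha(\mathbf{a},\mathbf{c};\cdot)$ on $\mathcal{S}$ such that a schedule $\vS^*$ drawn from $\alpha(\vA,\vC;\cdot)$ has $\bE[S^*_lM_l]>\lambda_l(1-\rho_l)$ for every $l$.
\end{definition}

For such arrivals, we fix $\vS^*$ and $\delta>0$ with
\begin{equation}
\label{eq:slack}
\bE[S^*_lM_l]\ge\lambda_l(1-\rho_l)+\delta,\qquad l=1,\dots,N.
\end{equation}

\subsection{FCSMA Algorithm}
Let $\mathcal{B}$ be the class of nondecreasing, differentiable functions $g:\mathbb{R}_+\to\mathbb{R}_+$ such that, as $x\to\infty$,
\[
g(x)\to\infty\quad\text{and}\quad\frac{g(x+a)}{g(x)}\to1\quad\text{for all }a\in\mathbb{R}.
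\]
Given a function $f\ge1$, put $g=\log f$ and
\[
W_l=g(X_l)M_l,\quad W^*=\max_lW_l,\quad Z=\sum_{l=1}^Ne^{W_l}.
\]

\begin{definition}[FCSMA Algorithm \cite{le}]
In every slot, the links start independent exponential timers, that of link $l$ having rate $f(X_l)^{M_l}=e^{W_l}$. The link whose timer expires first holds the channel for the rest of the slot.
\end{definition}

Link $l$ wins with probability $e^{W_l}/Z$, and the race lasts $1/Z$ on average. As in \cite[Eq.~(9)]{le}, the backoff is charged to the service probability: given $(\vX,\vA,\vC)$, link $l$ is served with probability
\begin{equation}
\label{eq:pi}
\pi_l=\frac{e^{W_l}}{Z}\Big(1-\frac1Z\Big).
\end{equation}
Other ways to account for the backoff are covered by Remark~(2) below.

\begin{lemma}
\label{lem:gap}
For all $W_1,\dots,W_N\ge0$,
\[
\sum_{l=1}^N\pi_lW_l\ge W^*-\frac Ne.
\]
\end{lemma}
\begin{IEEEproof}
Add a link $0$ with $W_0=0$ and $\pi_0=1/Z$, so that $\pi_0,\dots,\pi_N$ sum to one. For $0\le l\le N$, put $u_l=W^*-W_l\ge0$. Then $\pi_l\le e^{W_l}/Z\le e^{-u_l}$, and so
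\[
W^*-\sum_{l=1}^N\pi_lW_l=\sum_{l=0}^N\pi_lu_l\le\sum_{l=0}^Nu_le^{-u_l}\le\frac Ne,
\]
because $ue^{-u}\le1/e$ and at least one $u_l$ is zero.
\end{IEEEproof}

We can now state the optimality theorem of Li and Eryilmaz.

\begin{theorem}
\label{thm:opt}
Let $\log f\in\mathcal{B}$ and $f(0)\ge1$, and let the arrivals lie in $\Lambda(\rho)$. Then FCSMA is stable in the mean:
\begin{equation}
\label{eq:mean}
\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\sum_{l=1}^N\bE\big[g(X_l[t])\big]<\infty.
\end{equation}
If $\vA$, $\vC$, $\vI$ and $\vX[0]$ are integer-valued, then the chain $\vX[t]$ on $\mathbb{Z}_+^N$ is positive recurrent.
\end{theorem}
\begin{IEEEproof}
The proof is given in Appendix~\ref{app:opt}.
\end{IEEEproof}

The proof in \cite{le} ends at (\ref{eq:mean}) and infers recurrence by a citation, without specifying the state space or checking irreducibility. The next result justifies that step for real-valued queues too.

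\begin{theorem}
\label{thm:harris}
Let $\log f\in\mathcal{B}$ and $f(0)\ge1$, let the arrivals lie in $\Lambda(\rho)$, and let $N\ge2$. Then, under FCSMA, the chain $\vX[t]$ on $\mathbb{R}_+^N$ is positive Harris recurrent.
\end{theorem}
\begin{IEEEproof}
The proof is given in Appendix~\ref{app:harris}.
\end{IEEEproof}

\textit{Remarks}: (1) The only case in which we claim (\ref{eq:mean}) but not recurrence is a single link with a non-integer queue. Under (\ref{eq:pi}), recurrence can fail there. Take $A_1=C_1=1$, $I_1=\rho_1$ irrational, and $g(x)=((x-1)^+)^2$. The link is never served while $X_1\le1$, so the positive part in (\ref{eq:queue}) never acts. Hence $X_1[t]\equiv X_1[0]-t\rho_1\pmod 1$. The chain stays in a countable set and never revisits a state.

(2) The proofs use (\ref{eq:pi}) only as a lower bound on the probability of service. Both theorems therefore hold if the backoff is neglected. One may instead let the winner $l$ deliver $(1-\tau)^+M_l$, where $\tau$ is the length of the race. Since $\tau$ is independent of the winner and $\bE[(1-\tau)^+]\ge1-1/Z$, the mean service of link $l$ is still at least $\pi_lM_l$. This is all that the proof of (\ref{eq:mean}) needs. Appendix~\ref{app:harris} covers this variant as well.

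\section{Comparison with Earlier Proofs}
The proof in \cite{le} first shows that the chosen weight is at least $(1-\epsilon)W^*$ with probability at least $1-\zeta$, provided that $W^*>\overline W$. It then applies the mean-value theorem and controls the intermediate point up to a factor $1\pm\beta$, provided that $X_l>M$. Each estimate holds on only part of the state space. The drift is therefore split along both conditions, the cross terms are bounded one by one, and the unused service is treated separately. Here, Lemma~\ref{lem:gap} and inequality (\ref{eq:step}) hold everywhere, so they can be added as they stand.

The brief optimality proof for Q-CSMA in \cite{nts} establishes the same kind of high-probability estimate and then invokes the stability theorem of \cite{esp}, which contains the drift analysis. Our proof includes its own drift analysis and quotes only Foster's criterion.

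The variational argument of \cite{rss,ss} bounds the loss of weight by $\log N$ for the law $e^{W_l}/Z$. That constant is better than ours for large $N$, but the factor $1-1/Z$ in (\ref{eq:pi}) would need a further estimate. Stability does not depend on the constant, and Lemma~\ref{lem:gap} handles both losses in one line without entropy.

Finally, our use of a Lyapunov function that is flat below zero is related to Meyn's condition that its derivative vanish at an empty buffer \cite{meyn}. We let the derivative jump at zero, so $f(0)>1$ is allowed and the weights need no modification.

\section{Conclusions}
We derived the optimality theorem for FCSMA from two facts. The algorithm loses at most $N/e$ of the maximum weight on average, and a function in $\mathcal{B}$ varies by $o(g(x))$ over a bounded step from $x$. The argument uses neither the differentiability of $f$ nor independence across links.

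\appendices
\section{Proof of Theorem \ref{thm:opt}}
\label{app:opt}
\begin{IEEEproof}
Set $g(x)=0$ for $x<0$. Since $g(0)\ge0$, the function $g$ is nondecreasing on $\mathbb{R}$. Define
\[
h(x)=\int_0^xg,\quad V(\vx)=\sum_lh(x_l),\quad G(\vx)=\sum_lg(x_l).
\]
Then $h\ge0$, and $h(y^+)=h(y)$ for all real $y$.

The difference $g(x+B)-g(x-B)$ is bounded on bounded sets, and it is $o(g(x))$ as $x\to\infty$ because $g\in\mathcal{B}$. Hence there is a constant $K\ge0$ such that, for all $x\ge0$ and $|d|\le B$,
\begin{align}
h((x+d)^+)-h(x)&=\int_x^{x+d}g\nonumber\\
&\le g(x)d+B\big[g(x+B)-g(x-B)\big]\nonumber\\
&\le g(x)d+\tfrac\delta2g(x)+K.\label{eq:step}
\end{align}

Now condition on $\vX[t]=\vx$. Using (\ref{eq:pi}), then (\ref{eq:slack}), and finally $\sum_lS_l^*W_l\le W^*$ with Lemma~\ref{lem:gap}, we get
\begin{align}
\sum_lg(x_l)\bE[D_l]
&\le\sum_lg(x_l)\lambda_l(1-\rho_l)-\bE\sum_l\pi_lW_l\nonumber\\
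&\le\bE\sum_l(S_l^*-\pi_l)W_l-\delta G(\vx)\nonumber\\
&\le N/e-\delta G(\vx).\label{eq:linear}
\end{align}
Apply (\ref{eq:step}) with $x=x_l$ and $d=D_l$, sum over $l$, and take expectations. By (\ref{eq:linear}), with $b=N(K+1/e)$,
\begin{equation}
\label{eq:drift}
\Delta V(\vx)\le b-\tfrac\delta2G(\vx)\qquad\text{for all }\vx\in\mathbb{R}_+^N.
\end{equation}

Each $V(\vX[t])$ is bounded, since $X_l[t]\le X_l[0]+tB$. Summing the expectation of (\ref{eq:drift}) over $t<T$ and using $V\ge0$ shows that the left side of (\ref{eq:mean}) is at most $2b/\delta$.

Also, $\Delta V\le b$ everywhere, and $\Delta V\le-1$ outside
\[
F=\{\vx:G(\vx)\le2(b+1)/\delta\}.
\]
This set is bounded because $g(x)\to\infty$. It thus has finitely many integer points, and (F1) gives positive recurrence in the integer-valued case.
\end{IEEEproof}

\textit{Remark}: The drop rate requirement can be read directly from (\ref{eq:drift}). Indeed, $\bE[V(\vX[T])]\le V(\vX[0])+bT$, and $h(y)\ge g(r)(y-r)$ for all $y,r\ge0$. Hence $\limsup_T\bE[X_l[T]]/T\le b/g(r)$ for all large $r$, so the limit is zero. Since $\sum_{t<T}D_l[t]\le X_l[T]$, (\ref{eq:qos}) follows.

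\section{Proof of Theorem \ref{thm:harris}}
\label{app:harris}
As in \cite{ss}, we use the fact that the scheduling probabilities are bounded below while the queues are bounded. The empty state may be unreachable in our model. We rely instead on the classical observation that a queue with negative drift forgets its initial state \cite{loynes}.

\begin{IEEEproof}
By (\ref{eq:drift}) and (F2), it suffices to show that every cube $[0,r]^N$ is small. We may assume that $\vS^*$ always serves some link, since giving its idle slots to link $1$ preserves (\ref{eq:slack}). Let $Q$ be the law of $\vD$ when the schedule is $\vS^*$. Each coordinate has negative mean under $Q$. By the law of large numbers, there is an $n\ge1$ for which
\[
H=\Big\{(\mathbf{d}[t])_{0\le t<n}:\sum_{t<n}d_l[t]\le-r\text{ for all }l\Big\}
\]
has $Q^{\otimes n}(H)>0$.

Let $\vX[0]=\vx\in[0,r]^N$. Iterating (\ref{eq:queue}) gives
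\[
X_l[n]=\max\Big\{x_l+\sum_{t=0}^{n-1}D_l[t],\ \max_{1\le k\le n}\sum_{t=k}^{n-1}D_l[t]\Big\},
\]
where the sum for $k=n$ is zero. If the increments lie in $H$, then the first entry is at most zero. In that case $\vX[n]=\Phi(\vD[0],\dots,\vD[n-1])$ for a map $\Phi$ that does not depend on $\vx$.

During these $n$ slots, $2\le Z\le z:=Nf(r+nB)^{A_{\max}}$. So, whatever the past and the current $(\vA,\vC,\vI)$, each link is served with probability at least $p:=1/(2z)$. The conditional law of $\vD[t]$ given the past is therefore at least $pQ$, and
\[
P(\vX[n]\in\cdot\mid\vX[0]=\vx)\ge p^n\,Q^{\otimes n}\big(H\cap\Phi^{-1}(\cdot)\big).
\]
The right side is a nonzero measure that does not depend on $\vx$.
\end{IEEEproof}

\textit{Remark}: Suppose that the winner delivers $(1-\tau)^+M_l$, as in Remark~(2). Choose $\eta\in(0,1)$ with $\eta A_{\max}<\delta$, and define $Q$ using $\vS^*$ and an independent $\tau$ that is uniform on $[0,\eta]$. The coordinate means of $Q$ remain negative. Under FCSMA, the winner and the race length have joint density $e^{W_l}e^{-Z\tau}\ge e^{-z}$ for $\tau\le\eta$. The same proof thus applies with $p=\eta e^{-z}$.

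\end{document}
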